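# Pooling Arbitrarily Many Classes in Multi-period Packing Problems with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-class multi-period packing with bandit feedback when the number of classes $J$ is unrestricted. Arrival probabilities, context distributions and outcome distributions are unknown, and no relation among the classes is assumed. Regret bounds of order $\sqrt{JT}$ say nothing when most classes arrive only a few times in the horizon $T$. We compare instead with an oracle that knows the entire instance except for the labels of the classes. For finite context and outcome sets, we give one algorithm that matches this oracle up to $o(T)$ on every instance, uniformly in $J$. With a context set $\mathcal X$, fixed action and outcome sets, and budgets proportional to $T$, its regret is

$$O\left(T\min\left\{1,\frac{|\mathcal X|+\log\log T}{\log T}\right\}\right).$$

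We prove a lower bound of the same order in both $T$ and $|\mathcal X|$, using six actions. Thus asymptotically optimal pooling of unrelated classes is possible exactly when $|\mathcal X|=o(\log T)$.

## 1. Introduction

In a multi-class packing problem, each arrival belongs to one of $J$ classes and carries a context. The decision-maker either skips it or takes an action, which yields a random reward and consumes limited resources. Only the outcome of the chosen action is observed. Kim, Iyengar and Zeevi (2023) introduced the linear version of this problem (LMMP). They state a regret bound of $\tilde O(\frac{OPT}{B}\sqrt{JdT})$ for feature dimension $d$ and budget $B$, and they present the pooling of data across classes as a main benefit of their method.

Their Gram matrix is block diagonal, however, so the parameters of a class are fitted only to that class's outcomes. Their analysis also needs every class to arrive many times. Pooling matters most in the opposite situation. When a class is a customer or a search query, much of the traffic comes from classes that appear only a few times. The decision-maker must then learn from other classes how a new class is likely to respond, and whether it will return often enough to repay exploration. This leads to the question: *"With no assumption on the number of classes or on how they are related, can one algorithm pool data as well as an algorithm designed for the instance at hand?"*

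We answer this question and determine the optimal rate. The benchmark is the best policy for the true instance among those that ignore the names of the classes. It may exploit any clusters, low-rank structure, or dependence between frequency and behavior that the instance happens to have.

The paper makes three contributions.

- We give the `ETP` (Extrapolate, Then Pack) algorithm. Its regret bound is sublinear in $T$ and involves neither the number of classes, their probabilities, nor the number of resources (Theorem 5.1).
- We prove a matching lower bound in the horizon and the number of contexts, including the iterated logarithm (Theorem 5.2).
- We develop two tools for the upper bound. One is an estimator that predicts the population of future class histories from a vanishing fraction of the horizon (Theorem 4.1). The other shows that the oracle can be replaced by rules that run independently in each class (Lemma 4.3).

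Complete proofs are given in the Appendix.

## 2. Related Works

Three lines of work bear on our problem. The first is bandits with knapsacks (Badanidiyuru et al., 2018) and its contextual versions (Agrawal & Devanur, 2016; Han et al., 2023; Chzhen et al., 2023; Kim et al., 2023). These papers compete with an oracle that knows all parameters. For $J$ much smaller than $T$ they give smaller bounds than ours, but for unrestricted $J$ their benchmark forces linear regret. Sharing across users has been studied under cluster assumptions (Gentile et al., 2014; Maillard & Mannor, 2014). Simchowitz et al. (2021) and Kwon et al. (2022) learn a prior from episodes that run one after another. Our classes are interleaved, so no class finishes early enough to serve as a training episode.

The second line is compound decision theory (Robbins, 1951). The gap between permutation-invariant and separable rules was studied by Hannan and Robbins (1955) and Greenshtein and Ritov (2009). Lemma 4.3 is a sequential counterpart of their results. Gupta and Rusmevichientong (2021) and Gupta and Kallus (2022) pool offline data across many small optimization problems. Adusumilli et al. (2026) study empirical Bayes for collections of adaptive experiments. The closest precedent for our benchmark is instance-optimal distribution learning (Valiant & Valiant, 2016; see also Orlitsky & Suresh, 2015), where the oracle knows a distribution up to relabeling. We know of no earlier guarantee of this kind under bandit feedback and budgets.

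The third line is the prediction of unseen species. Good and Toulmin (1956) extrapolate a sample by a constant factor. Orlitsky et al. (2016) and Valiant and Valiant (2016) reach a logarithmic factor, with extensions to several populations (Raghunathan et al., 2017) and to multiplicities (Hao & Li, 2020). Our estimator builds on this smoothing idea, including its use of Bessel functions. What we need in addition is a bias bound summed over all multivariate count patterns.

We also borrow the replay of logged data (Li et al., 2011), the relaxation of weakly coupled dynamic programs (Whittle, 1988), perturbed Gamma priors (Polyanskiy & Wu, 2021), and coset coding (Ozarow & Wyner, 1984).

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. For a vector, $|v|$ is the $\ell_1$ norm and $\|v\|$ is the Euclidean norm. The law of independent Poisson variables with mean vector $u$ is $\mathrm{Poi}(u)$, with mass function $\mathrm{poi}(h;u)=\prod_i e^{-u_i}u_i^{h_i}/h_i!$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

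## 3. Multi-period Packing with Many Classes

An instance $I$ consists of a finite number $J$ of classes, arrival probabilities $p_j$, context distributions $\mathbb F_j$ and outcome distributions $\mathbb P_j(\cdot\mid x,k)$. In round $t\in[T]$ the decision-maker observes a class $j_t\sim p$ and a context $x_t\sim\mathbb F_{j_t}$, and chooses $a_t\in\{0,1,\dots,K\}$.

Action $0$ skips the arrival. Any other action produces an observed outcome $y_t\sim\mathbb P_{j_t}(\cdot\mid x_t,a_t)$. An outcome $y=(r(y),\mathbf b(y))\in[-1,1]\times[0,1]^m$ consists of a reward and a consumption vector. The process ends after round $T$, or as soon as the total consumption of some resource reaches $B>0$. Let $V^\pi(I)$ be the expected total reward of a policy $\pi$.

**Assumption 1** (Independent arrivals). The pairs $(j_t,x_t)$ are drawn independently of the past. Given $(j_t,x_t,a_t)$, the outcome is independent of the past.

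**Assumption 2** (Finite supports). Contexts and outcomes lie in known finite sets $\mathcal X$ and $\mathcal Y$.

The decision-maker knows $T$ and $B$, but not $J$, $p$, $\mathbb F_j$ or $\mathbb P_j$. Every LMMP instance with finite supports is covered, by taking $x$ to be the list of the $K$ feature vectors. We need neither linearity nor a covariance condition.

A policy is *anonymous* if it uses $j_t$ only through its rank in order of first appearance. Such a policy recognizes a returning class but does not see its name. Define

$$OPT^{\rm an}(I):=\sup_{\pi\text{ anonymous}}V^\pi(I),\qquad \mathcal R_T^\pi(I):=OPT^{\rm an}(I)-V^\pi(I).$$

The supremum is taken after $I$ is fixed, so the oracle may be tailored to $I$.

Any policy becomes anonymous if it is preceded by a uniformly random relabeling. Hence $OPT^{\rm an}(I)$ is also the largest reward that a policy can guarantee over all relabelings of $I$. For the same reason, if $I$ is drawn from any prior invariant under relabeling, then $\mathbb E[OPT^{\rm an}(I)]$ is at least the Bayes-optimal reward. Our upper bound therefore also holds against the Bayes-optimal policy of every such prior.

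Some restriction like Assumption 2 is necessary, even for linear rewards in dimension one. Take $K=1$, no consumption, and $T^2$ equally likely classes. Let class $j$ always have its own context $x_j\in[1/2,1]$, and let its mean reward be $\pm x_j$ with an independent fair sign. The oracle identifies the class from the context and earns at least $T/4$ on average. A fixed policy profits only from repeated classes and earns at most $1$.

## 4. Proposed Method

We first describe what is estimated, and then how the estimate is turned into a policy.

### 4.1 Proposed Estimator

A *record* is either a triple $(x,k,y)\in\mathcal X\times[K]\times\mathcal Y$ or a pair $(x,0)$ describing a skip. There are

$$D:=|\mathcal X|(K|\mathcal Y|+1)$$

kinds of records. Summarize class $j$ by the vector $u_j\in[0,\infty)^D$ with entries

$$u_j(x,k,y)=Tp_j\mathbb F_j(x)\mathbb P_j(y\mid x,k),\qquad u_j(x,0)=Tp_j\mathbb F_j(x).$$

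Then $U:=\sum_j|u_j|=(K+1)T$. Suppose we act uniformly at random on $\{0,\dots,K\}$ for a $\mathrm{Poi}((K+1)\theta T)$ number of rounds. The record counts of the classes are then independent, with laws $\mathrm{Poi}(\theta u_j)$.

For a rare class, $u_j$ cannot be estimated. We estimate instead the sums $\sum_j\mathrm{poi}(h;u_j)$. These count how many classes would show the pattern $h$ in a sample $1/\theta$ times longer.

Let $L_n$ be the Laguerre polynomials, and put $L_h(\xi)=\prod_iL_{h_i}(\xi_i)$ for $h\in\mathbb N^D$. Fix $R>0$, a unit vector $\mathbf e\in\mathbb R^{2D}$ and $\Xi\sim\mathcal N(0,2I_{2D})$. Define the taper

$$\psi(s):=\mathbb P\left(\|\Xi+\sqrt s\,\mathbf e\|^2\le R\ \text{ and }\ \|\Xi-\sqrt s\,\mathbf e\|^2\le R\right).$$

By the parallelogram law, $\psi(s)=0$ for $s>R$. For $h,N\in\mathbb N^D$ with $h\neq0$, let

$$\kappa_h(N):=\int_{[0,\infty)^D}\psi(|\xi|)\,e^{-|\xi|}L_h(\xi)\,\{L_N(\xi/\theta)-1\}\,d\xi .$$

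Since $\kappa_h(0)=0$, a sum over all classes can be computed from the observed classes alone.

**Theorem 4.1** (Uniform bound for the estimator). *For all $R,\theta>0$ we have $|\kappa_h|\le2^{D+1}e^{R/(2\theta)}$. For every $u\in[0,\infty)^D$ and $N\sim\mathrm{Poi}(\theta u)$,*

$$\sum_{h\neq0}\big|\mathbb E\kappa_h(N)-\mathrm{poi}(h;u)\big|\le22\cdot3^De^{-R/16}|u|.$$

The bias is proportional to $|u|$, so summing over classes introduces no factor of $J$. It also contains no factor counting the patterns $h$. This is why $D$ and $\log\log T$ are added, rather than multiplied, in the regret.

For $T\ge3$, set

$$R=200(D+\log\log T),\qquad\theta=\frac{5R}{\log T},\qquad\epsilon=(K+1)\theta,$$

$$\ell=\lceil D\theta^{-4}\rceil,\qquad\Lambda=\lceil\ell\theta^{-3}\rceil,\qquad S=\lceil\Lambda^2\theta^{-2}\rceil,$$

and let $\mathcal H=\{h\in\mathbb N^D:1\le|h|\le\Lambda\}$. These constants are chosen to keep the proofs short and are not meant for practical horizons.

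Run two uniform exploration phases of independent $\mathrm{Poi}(\epsilon T)$ lengths. Let $N_j$ and $N'_j$ be their record counts. The *frequent* classes are $\mathcal A=\{j:|N_j|\ge\ell\}$. Define

$$\widehat u_j=\frac{N_j}{\theta},\qquad\phi_h=\sum_{j\notin\mathcal A}\mathrm{poi}(h;u_j),\qquad\widehat\phi_h=\sum_{j\notin\mathcal A}\kappa_h(N'_j).$$

The estimation error and the truncation error are

$$\mathcal E_1=\Lambda\sum_{h\in\mathcal H}|\widehat\phi_h-\phi_h|+\sum_{j\in\mathcal A}|\widehat u_j-u_j|,\qquad\mathcal E_2=\frac1\Lambda\sum_{j\notin\mathcal A}|u_j|^2.$$

In the analysis we extend the arrival sequence indefinitely, so that every phase is completed. The horizon and the budget are restored in Appendix A.4.

**Theorem 4.2** (Convergence rate). *If $\epsilon\le1/8$, then $\mathbb E[\mathcal E_1+\mathcal E_2]\le C\epsilon^2T$.*

### 4.2 Proposed Algorithm

After exploring, the algorithm simulates a Poisson process of rate $T$ on $[0,1]$ and uses its points as time stamps for the next arrivals. It divides $[0,1]$ into $S$ equal slots.

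A *rule* $\varrho$ is a deterministic policy for one class. At the start of each slot it selects a map $\alpha:\mathcal X\to\{0,\dots,K\}$, using only the record counts of that class in the earlier slots. It applies $\alpha$ to all arrivals of the class in the slot.

To evaluate a rule, give class $j$ a hypothetical *log*. The log contains $H_j\sim\mathrm{Poi}(u_j)$ records, each placed in an independent uniform slot. When $\alpha$ is selected, the rule *reads* those records of the slot whose action equals $\alpha(x)$. The other records stay hidden. The counts read are independent Poisson variables with means $u_j(x,\alpha(x),\cdot)/S$, exactly as in the real interaction. Thus reading independent logs has the same law as interacting with the classes.

For $h\in\mathcal H$, let $z(\varrho,h)\in\mathbb R^{\mathcal Y}$ list the expected number of times that $\varrho$ reads each outcome, given $H_j=h$. This vector does not depend on the instance, and $|z(\varrho,h)|\le|h|$. Only finitely many rules differ on these logs, and we keep one representative of each.

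A *plan* $\mathbf q$ consists of a distribution $q$ on rules and, for each frequent class, action probabilities $\pi_j(k\mid x)$. Its outcome vector is

$$\bar Z(\mathbf q)=\sum_{h\in\mathcal H}\phi_h\sum_\varrho q(\varrho)z(\varrho,h)+\sum_{j\in\mathcal A}\sum_{x}\sum_{k\in[K]}\pi_j(k\mid x)\,u_j(x,k,\cdot).$$

Define $\widehat Z(\mathbf q)$ in the same way from $\widehat\phi$ and $\widehat u$. Then $|\widehat Z(\mathbf q)-\bar Z(\mathbf q)|\le\mathcal E_1$ for every plan.

An anonymous oracle can do more than follow a plan. For example, it can keep track of which kinds of classes have not yet appeared. The next lemma shows that this gains little.

**Lemma 4.3** (Plans match the oracle). *Suppose $\epsilon\le1/8$ and fix $\mathcal A\subseteq[J]$. Let $Z^\pi\in\mathbb N^{\mathcal Y}$ count the outcomes of an anonymous policy $\pi$ on a $\mathrm{Poi}(T)$ number of fresh arrivals. Then some plan $\mathbf q^\star$ satisfies*

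$$|\bar Z(\mathbf q^\star)-\mathbb EZ^\pi|\le\mathcal E_2+C\epsilon^2T.$$

The algorithm chooses its plan by solving the linear program

$$\max_{\mathbf q}\ \sum_yr(y)\widehat Z_y(\mathbf q)\qquad\text{s.t.}\qquad\sum_y\mathbf b(y)\widehat Z_y(\mathbf q)\le(B-5\epsilon T)\mathbf 1_m. \tag{1}$$

When $B>5\epsilon T$, the plan that always skips is feasible.

**Algorithm 1: Extrapolate, Then Pack (`ETP`)**

1. If $\epsilon>1/8$ or $B\le5\epsilon T$, skip every arrival.
2. Explore uniformly for $\mathrm{Poi}(\epsilon T)$ rounds. Compute $\mathcal A$ and $\widehat u$.
3. Explore uniformly for another $\mathrm{Poi}(\epsilon T)$ rounds. Compute $\widehat\phi$.
4. Solve (1) to obtain a plan $\widehat{\mathbf q}$, and start the simulated clock.
5. Serve each class $j\in\mathcal A$ according to $\widehat\pi_j$. When any other class first arrives in this step, draw an independent rule for it from $\widehat q$. Follow that rule, treating the earlier slots as empty.
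6. Skip all arrivals after the clock passes $1$. Stop whenever the horizon or a budget is reached.

The probability of a rule's history given $H_j=h$ depends, up to a factor free of $h$, only on the counts read and on the number of slots given to each pair $(x,k)$. Maximizing a linear function of $\widehat Z$ over rules is therefore a dynamic program with $(\log T)^{O(D)}$ states.

## 5. Regret Analysis

We state the two bounds and then the lemmas behind the lower bound.

**Theorem 5.1** (Regret bound of `ETP`). *Under Assumptions 1 and 2, for every instance and every $T\ge3$,*

$$\mathcal R_T^{\mathtt{ETP}}(I)\le C\left(1+\frac{OPT^{\rm an}(I)}{B}\right)\frac{K\,(K|\mathcal X||\mathcal Y|+\log\log T)}{\log T}\;T.$$

Let $\mathcal Y_0$ be the set of sixteen outcomes with reward $\pm i/8$, $i\in[8]$, and zero consumption.

**Theorem 5.2** (Lower bound). *Suppose $K\ge6$, $|\mathcal X|\ge2$, $\mathcal Y\supseteq\mathcal Y_0$, and $T$ exceeds an absolute constant. For every policy $\pi$, anonymous or not, there is an instance with at most $T$ classes such that*

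$$\mathcal R_T^\pi(I)\ge c\,T\min\left\{1,\frac{|\mathcal X|+\log\log T}{\log T}\right\}.$$

Since $OPT^{\rm an}\le T$ and regret never exceeds $2T$, the two theorems give the minimax rate.

**Corollary 5.3** (Minimax regret). *Fix $K\ge6$, $\mathcal Y\supseteq\mathcal Y_0$ and $\rho>0$, and let $B\ge\rho T$. For large $T$, uniformly in $|\mathcal X|\ge2$,*

$$\inf_\pi\sup_I\mathcal R_T^\pi(I)=\Theta\left(T\min\left\{1,\frac{|\mathcal X|+\log\log T}{\log T}\right\}\right).$$

*In particular, the minimax regret is $o(T)$ if and only if $|\mathcal X|=o(\log T)$.*

For the lower bound, we store a secret in the arrival rates of each class. Until time $\delta$ the secret leaves no detectable trace, even across $T$ classes. Later it can be partly or fully read.

**Definition 5.4** (Slow signal). Let $\log^{-2}T\le\delta\le1/2$ and $1\le M'\le M\le\log T$. Let $(\lambda,\chi)$ be a random element of $(0,\infty)^M\times\{\pm1\}^{M'}$. Given this pair, let $N(t)\in\mathbb N^M$ consist of independent Poisson processes with rates $\lambda_i$. The pair is a *slow signal* if the following hold.

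- **(S1)** $\mathbb E\lambda_i^2\le9\delta^{-2}$ for all $i$.
- **(S2)** Replacing $\chi$ by an independent uniform vector changes the law of $(N(\delta),\chi)$ by at most $T^{-2}$ in total variation.
- **(S3)** Either (a) $M'=1$ and $\mathbb P(|\mathbb E[\chi\mid N(t)]|\ge\delta^{1/5})\ge0.99$ for every $t\in[1/2,1]$, or (b) some function of $N(1/2)$ equals $\chi$ with probability at least $399/400$.

**Lemma 5.5** (Existence of slow signals). *There are absolute constants $M_0,c_0,\delta_1>0$ such that, for large $T$, slow signals exist with the following parameters:*

1. *$M=M'=1$ and $\delta=\log\log T/(100\log T)$;*
2. *any $M\in[M_0,\log T]$, any $\delta\in[\log^{-2}T,\ \min\{\delta_1,c_0M/\log T\}]$, and some $M'\ge c_0M$.*

We then make the secret useful only together with a key. There are two actions that reveal keys, and only one of them reveals the useful key. The oracle takes that action when a class first presents a decision, at which point it costs nothing. Before time $\delta$ the learner cannot tell which action is the useful one, and correcting a wrong choice later has a constant cost.

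**Lemma 5.6** (Slow signals force regret). *There is an absolute constant $\delta_0>0$ with the following property for large $T$. Suppose $K\ge6$, $\mathcal Y\supseteq\mathcal Y_0$, and a slow signal exists with $\delta\le\delta_0$ and $M+M'\le|\mathcal X|$. Then every policy has regret at least $\delta TM'/(100M)$ on some instance with at most $T$ classes.*

*Proof of Theorem 5.2.* The first signal in Lemma 5.5 gives regret $cT\log\log T/\log T$, which suffices when $|\mathcal X|<2M_0+2$. Otherwise we also use the second signal, with $M=\lfloor\min\{|\mathcal X|/2,\log T\}\rfloor$ and $\delta=\min\{\delta_0,\delta_1,c_0M/\log T\}$. It gives regret $cT\min\{1,|\mathcal X|/\log T\}$. The larger of the two bounds proves the theorem. ∎

## 6. Conclusion

Data can be pooled across arbitrarily many unrelated classes under bandit feedback and shared budgets. One algorithm earns nearly as much as the best anonymous policy for each instance, and its loss has the optimal order in the horizon and the number of contexts. We have not determined the optimal dependence on $K$, $|\mathcal Y|$ or small budgets. Our lower bound relies on unknown arrival rates, so known rates may permit smaller regret.

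## Appendix A. Missing Proofs

### A.1 Proof of Theorem 4.1

By Lemma B.1, $|L_h(\xi)|\le e^{|\xi|/2}$. Since $0\le\psi\le1$ and $\psi$ vanishes beyond $R$,

$$|\kappa_h(N)|\le2e^{R/(2\theta)}\int e^{-|\xi|/2}d\xi=2^{D+1}e^{R/(2\theta)}.$$

For the bias, fix a finitely supported $g:\mathbb N^D\setminus\{0\}\to[-1,1]$. It suffices to bound $\sum_hg(h)\{\mathbb E\kappa_h(N)-\mathrm{poi}(h;u)\}$ uniformly in $g$.

**Step 1. A Fourier representation.** For $v=(v_1,\dots,v_D)\in(\mathbb C^2)^D$, define the even entire function

$$F(v)=\sum_hg(h)\prod_i\mathrm{poi}(h_i;\,v_{i1}^2+v_{i2}^2).$$

Note that $F(0)=0$. For real $v$, Lemma B.1 gives

$$F(v)=\int e^{-|\xi|}\sum_hg(h)L_h(\xi)\prod_i\mathsf J_0\big(2\sqrt{\xi_i}\,\|v_i\|\big)\,d\xi .$$

The Bessel factor $\mathsf J_0(2\sqrt{\xi_i}\|v_i\|)$ is the average of $e^{\mathrm i\omega_i\cdot v_i}$ over the circle $\|\omega_i\|=2\sqrt{\xi_i}$. Hence $F(v)=\int e^{\mathrm i\omega\cdot v}\mu(d\omega)$, where $\mu$ is a signed measure on $\mathbb R^{2D}$ whose density is a polynomial times $e^{-\|\omega\|^2/4}$. By analytic continuation, this formula holds for complex $v$ as well. Put

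$$\tilde F(v)=\int\psi(\|\omega\|^2/4)\,e^{\mathrm i\omega\cdot v}\mu(d\omega).$$

Choose a real $v$ with $\|v_i\|^2=u_i$. Lemma B.1 gives $\mathbb EL_N(\xi/\theta)=\prod_i\mathsf J_0(2\sqrt{u_i\xi_i})$. The quantity to be bounded therefore equals

$$(\tilde F-F)(v)-(\tilde F-F)(0). \tag{2}$$

**Step 2. Removing a Gaussian factor.** For complex $z$ we have $\sum_n|\mathrm{poi}(n;z)|=e^{|z|-\mathrm{Re}\,z}$. If $z=(v_i+\mathrm iw_i)\cdot(v_i+\mathrm iw_i)$ with real $v_i,w_i$, then $|z|-\mathrm{Re}\,z\le2\|w_i\|^2$. Thus

$$|F(v+\mathrm iw)|\le e^{2\|w\|^2}. \tag{3}$$

Let $G$ be the density of $V\sim\mathcal N(0,I_{2D}/8)$, and define

$$F_0(v)=\mathbb EF(v+\mathrm iV)=\int e^{\|\omega\|^2/16}e^{\mathrm i\omega\cdot v}\mu(d\omega).$$

Then $F=G*F_0$. By (3),

$$|F_0(v+\mathrm iw)|\le\mathbb Ee^{2\|w+V\|^2}=2^De^{4\|w\|^2}.$$

Cauchy's estimate on a circle of radius $1/2$ bounds the second derivative of $F_0$, at any real point and in any real unit direction, by $8e\,2^D$.

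**Step 3. Approximating the Gaussian.** The Fourier transform of $\sqrt G$ is proportional to $e^{-\|\omega\|^2/8}$. Let $f$ be the real even function obtained by restricting this transform to $\|\omega\|^2\le R$. By Plancherel's theorem, $\|f\|_{L^2}\le1$ and

$$\|f-\sqrt G\|_{L^2}^2=\mathbb P(\|\Xi\|^2>R)\le e^{-R/8}\,\mathbb Ee^{\|\Xi\|^2/8}=2^De^{-R/8}.$$

The Cauchy–Schwarz inequality gives $\|f^2-G\|_{L^1}\le2\cdot2^{D/2}e^{-R/16}$.

The transforms of $G$ and $f^2$ are self-convolutions. At frequency $\omega$ they are, up to the same constant, integrals over $\eta$ of

$$e^{-\|\omega/2+\eta\|^2/8-\|\omega/2-\eta\|^2/8}=e^{-\|\omega\|^2/16}e^{-\|\eta\|^2/4}.$$

For $f^2$ the integral is restricted to $\|\omega/2\pm\eta\|^2\le R$. The ratio of the two transforms is therefore $\psi(\|\omega\|^2/4)$, and so $\tilde F=f^2*F_0$.

**Step 4. Bounding the bias.** The function $\tilde F-F=(f^2-G)*F_0$ is even, so its gradient vanishes at zero. By Taylor's theorem, (2) is at most

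$$\tfrac12\cdot8e\,2^D\cdot2\cdot2^{D/2}e^{-R/16}\|v\|^2\le22\cdot3^De^{-R/16}|u|.\qquad∎$$

### A.2 Proof of Theorem 4.2

**Step 1. Sizes of the parameters.** Since $\epsilon\le1/8$, we have $\theta\le1/16$. Also $D\le\theta\log T/1000$ and $\Lambda\le4D\theta^{-7}$. Thus

$$|\mathcal H|\le\binom{\Lambda+D}{D}\le(5e\theta^{-7})^D\le\theta^{-8D}.$$

Using $\theta\log(1/\theta)\le1/e$, we obtain

$$\max\{|\mathcal H|,2^D\}\le T^{1/100},\qquad\max\{D,K+1,\theta^{-1}\}\le\log T,\qquad\Lambda\le4\log^8T. \tag{4}$$

Moreover $\theta^2U\le\epsilon^2T$ and $T^{2/3}\le C\epsilon^2T$. It suffices to bound each error by $\theta^2U$ or by $CT^{2/3}$.

**Step 2. Frequent classes.** Markov's inequality gives $\mathbb P(j\in\mathcal A)\le\theta|u_j|/\ell$. Also $\mathbb E|\widehat u_j-u_j|^2\le D|u_j|/\theta$. By Cauchy–Schwarz,

$$\mathbb E\sum_{j\in\mathcal A}|\widehat u_j-u_j|\le U\sqrt{D/\ell}\le\theta^2U.$$

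**Step 3. Truncation.** Since $|N_j|$ is Poisson,

$$\theta|u_j|\,\mathbb P(|N_j|<\ell)=\mathbb E\big[|N_j|\,\mathbb I(|N_j|\le\ell)\big]\le\ell.$$

Hence $\mathbb E\mathcal E_2\le U\ell/(\theta\Lambda)\le\theta^2U$.

**Step 4. The remaining classes.** Condition on $\mathcal A$, which is independent of the second phase. By Theorem 4.1 and (4), the bias contributes at most

$$22\Lambda\,3^De^{-R/16}U\le88\,(3e^{-12.5})^D(\log T)^{-4.5}\,U\le\theta^2U.$$

The terms of $\widehat\phi_h$ are independent, are bounded by $2^{D+1}T^{1/10}$, and vanish when $N'_j=0$. Also $\sum_j\mathbb P(N'_j\neq0)\le\theta U\le T$. The fluctuations therefore contribute at most $\Lambda|\mathcal H|2^{D+1}T^{1/10}\sqrt T\le CT^{2/3}$. ∎

### A.3 Proof of Lemma 4.3

The set of vectors $\bar Z(\mathbf q)$ is compact and convex. By $\ell_1$–$\ell_\infty$ duality, it suffices to show that for every $w\in[-1,1]^{\mathcal Y}$,

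$$w\cdot\mathbb EZ^\pi\le\max_{\mathbf q}w\cdot\bar Z(\mathbf q)+\mathcal E_2+C\epsilon^2T. \tag{5}$$

We may fix the random seed of $\pi$.

**Step 1. Passing to logs.** Place the arrivals at the points of a rate-$T$ Poisson process on $[0,1]$. Use $S'$ fine slots, where $S'$ is a multiple of $S$. At the start of each fine slot, assign to each pair $(j,x)$ the action that $\pi$ would take if $(j,x)$ arrived next. After any slot with two or more arrivals, skip forever.

This slotted policy is anonymous. Its expected outcome vector tends to $\mathbb EZ^\pi$ as $S'\to\infty$, by dominated convergence. We may therefore prove (5) for the slotted policy reading independent logs, with bounds uniform in $S'$.

**Step 2. Frequent classes and long logs.** Conditioning on the past in each slot shows that the expected contribution of the classes in $\mathcal A$ is at most

$$\sum_{j\in\mathcal A}\sum_x\max\Big\{0,\ \max_{k\in[K]}w\cdot u_j(x,k,\cdot)\Big\}.$$

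A plan attains this value. Next,

$$\mathbb E\big[|H_j|\,\mathbb I(|H_j|>\Lambda)\big]\le\frac{\mathbb E[|H_j|(|H_j|-1)]}{\Lambda}=\frac{|u_j|^2}{\Lambda}. \tag{6}$$

So the classes outside $\mathcal A$ with $|H_j|>\Lambda$ contribute at most $\mathcal E_2$.

**Step 3. Decoupling the short logs.** Call $j$ *light* if $j\notin\mathcal A$ and $H_j\in\mathcal H$. Condition on all the vectors $H_j$ and on the logs of all classes that are not light. Let $n$ be the number of light classes, and let $\Phi_h$ be the number of them with $H_j=h$. We may assume $n\ge1$. By anonymity, their total contribution $\Gamma$ is a symmetric function of their $n$ logs.

Let $\mathbb Q$ be the law under which the $n$ count vectors are drawn independently from $\Phi/n$ and the records are placed in uniform slots. Let $\Omega$ be the event that these vectors have histogram $\Phi$. By symmetry, the conditional law of $\Gamma$ is its law under $\mathbb Q(\cdot\mid\Omega)$. Jensen's inequality and Lemma B.2 give, for $s>0$,

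$$s\,\mathbb E_{\mathbb Q}[\Gamma\mid\Omega]\le|\mathcal H|\log(n+1)+\log\mathbb E_{\mathbb Q}e^{s\Gamma}.$$

Take $s=1/(\Lambda\sqrt T)$. Each light class contributes at most $\Lambda$ in absolute value. Lemma B.3 and the inequality $e^a\le1+a+a^2$ for $|a|\le1$ yield

$$\log\mathbb E_{\mathbb Q}e^{s\Gamma}\le s\max_{\varrho'}\sum_h\Phi_h\,w\cdot z(\varrho',h)+ns^2\Lambda^2,$$

where $\varrho'$ ranges over rules with $S'$ slots.

Now remove the conditioning. Each $\Phi_h$ is a sum of independent indicators with total mean $\phi_h$, and $\sum_h|h|\phi_h\le U$. Hence $\mathbb En\le U$ and $\mathbb E\sum_h|\Phi_h-\phi_h|\le\sqrt{|\mathcal H|U}$. It follows that

$$\mathbb E\Gamma\le\max_{\varrho'}\sum_h\phi_h\,w\cdot z(\varrho',h)+\Lambda\Big\{\sqrt{|\mathcal H|U}+\frac U{\sqrt T}+|\mathcal H|\sqrt T\log(U+1)\Big\}.$$

By (4), the last term is at most $CT^{2/3}$.

**Step 4. Returning to $S$ slots.** Given $\varrho'$, choose a uniform fine slot inside each coarse slot. Run $\varrho'$ as though all records of the coarse slot lay in the chosen fine slot. This defines a mixture $q$ of rules with $S$ slots.

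Conditionally on no two records sharing a coarse slot, the simulated log has the same law as the original one. Two records share a coarse slot with probability at most $\binom{|h|}{2}/S$. Therefore

$$\Big|z(\varrho',h)-\sum_\varrho q(\varrho)z(\varrho,h)\Big|\le\frac{|h|\Lambda^2}{S}.$$

After summing against $\phi_h$, the loss is at most $\theta^2U$. Together with Steps 2 and 3, this proves (5). ∎

### A.4 Proof of Theorem 5.1

We show that the regret is at most $C\epsilon T(1+OPT^{\rm an}/B)$. This is immediate if $\epsilon>1/8$ or $B\le5\epsilon T$, so assume that neither holds.

**Step 1. A comparison plan.** Fix an anonymous $\pi$ with $V:=V^\pi(I)\ge0$, and let it skip after its process has ended. Its consumption of each resource is at most $B+1$. On a $\mathrm{Poi}(T)$ number of arrivals, its expected reward is at least $V-\sqrt T$. Let $\mathbf q^\star$ be the plan from Lemma 4.3 for the realized set $\mathcal A$.

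**Step 2. Execution error.** Let $Z$ count the outcomes of Step 5 of the algorithm when the horizon and the budgets are ignored. Condition on the two exploration phases. The classes now evolve independently.

Discard the classes outside $\mathcal A$ whose logs are longer than $\Lambda$. By (6), this changes $Z$ by at most $\mathcal E_2$ in expected $\ell_1$ norm. What remains has mean $\bar Z(\widehat{\mathbf q})$. The sum of its coordinate variances is at most $\Lambda U$, because a frequent class produces Poisson counts and any other class contributes at most $\Lambda|u_j|$. Hence

$$\mathbb E|Z-\bar Z(\widehat{\mathbf q})|\le\mathbb E\mathcal E_2+\sqrt{|\mathcal Y|\Lambda U}\le C\epsilon^2T.$$

Let $\mathcal G$ be the event that

$$|Z-\widehat Z(\widehat{\mathbf q})|\le\epsilon T,\qquad|\widehat Z(\mathbf q^\star)-\mathbb EZ^\pi|\le\epsilon T,$$

that exploration takes at most $3\epsilon T$ rounds, and that Step 5 takes at most $T+\epsilon T$ rounds. Theorem 4.2, Lemma 4.3, and the Markov and Chebyshev inequalities give $\mathbb P(\mathcal G^c)\le C\epsilon$.

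**Step 3. The reward on the good event.** On $\mathcal G$, the plan $\mathbf q^\star$ has estimated reward at least $V-2\epsilon T$ and estimated consumption at most $B+2\epsilon T$. Mix it with the plan that always skips, giving $\mathbf q^\star$ the weight

$$\frac{B-5\epsilon T}{B+2\epsilon T}\ge1-\frac{7\epsilon T}B.$$

The mixture is feasible for (1). The value of (1) is therefore at least $V-7\epsilon TV/B-2\epsilon T$.

On $\mathcal G$, the algorithm consumes at most $3\epsilon T+(B-5\epsilon T)+\epsilon T<B$ of each resource, so no budget is reached. Relative to the value of (1), it loses at most $\epsilon T$ from execution, $3\epsilon T$ from exploration, and $4\epsilon T$ from rounds cut off by the horizon. Off $\mathcal G$, its reward is at least $-T\ge V-2T$. Thus

$$V-V^{\mathtt{ETP}}(I)\le\frac{7\epsilon TV}{B}+10\epsilon T+2T\,\mathbb P(\mathcal G^c).$$

Taking the supremum over $\pi$ completes the proof. ∎

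### A.5 Proof of Lemma 5.5

Throughout, $\delta$ is smaller than an absolute constant, $n=1/\delta$, and $1\le\omega\le(\frac13\log n)^{1/2}$. We begin with one bit. Let $v\sim\mathcal N(0,n)$ and $\lambda=v^2$, and let $\chi\in\{\pm1\}$ satisfy $\mathbb E[\chi\mid v]=\cos(\omega v)$.

**Step 1. The bit is hidden at time $\delta$.** By evenness,

$$\mathbb E[\chi\,\mathbb I(N(\delta)=k)]=\int\sqrt{\tfrac{\delta}{2\pi}}\;e^{-\delta v^2/2}\,e^{\mathrm i\omega v}\,\mathrm{poi}(k;\delta v^2)\,dv.$$

Move the contour to $\mathbb R+\mathrm i\eta$ and sum the absolute values over $k$, as in (3). The result is at most $\exp(-\omega\eta+\frac52\delta\eta^2)$. Taking $\eta=\omega/(5\delta)$ gives

$$\sum_k\big|\mathbb E[\chi\,\mathbb I(N(\delta)=k)]\big|\le\zeta:=e^{-\omega^2/(10\delta)}. \tag{7}$$

**Step 2. The bit is partly visible later.** Let $\mu(t)=\mathbb E[\chi\mid N(t)]$. We claim that, for an absolute constant $c_1\in(0,1)$,

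$$\mathbb P\big(|\mu(t)|\ge c_1e^{-\omega^2/4}\big)\ge0.99\qquad\text{for all }t\in[1/2,1]. \tag{8}$$

The prior of $\lambda$ is Gamma with shape $1/2$ and rate $\delta/2$. On $\{N(t)=k\}$ we therefore have $\mu(t)=\mathbb E\cos(\varpi\sqrt{G_k})$, where $\varpi=\omega/\sqrt{t+\delta/2}$ and $G_k$ is Gamma with shape $k+1/2$ and rate $1$. For $k\ge1$,

$$\sqrt{G_k}=\sqrt k+\frac{G_k-k}{2\sqrt k}-\frac{(\sqrt{G_k}-\sqrt k)^2}{2\sqrt k},\qquad\mathbb E(\sqrt{G_k}-\sqrt k)^2\le\frac{\mathbb E(G_k-k)^2}{k}\le2.$$

Also $\mathbb Ee^{\mathrm is(G_k-k)}=e^{-\mathrm iks}(1-\mathrm is)^{-k-1/2}$. Expanding its logarithm at $s=\varpi/(2\sqrt k)$ gives

$$\mu(t)=e^{-\varpi^2/8}\cos(\varpi\sqrt k)+O(\omega^3/\sqrt k). \tag{9}$$

The law of $N(t)$ is negative binomial, and

$$\mathbb P(N(t)=k)\le\binom{2k}{k}4^{-k}n^{-1/2}\le\big(n\max\{k,1\}\big)^{-1/2}.$$

Fix a small constant $\gamma>0$. For large $n$, the last display and $\mathbb EN(t)\le n$ show that $N(t)\notin[\gamma n,n/\gamma]$ with probability $O(\sqrt\gamma)$.

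Inside this range, $|\cos(\varpi\sqrt k)|<\gamma$ confines $\sqrt k$ to $O(\varpi\sqrt{n/\gamma})$ intervals, each of length $O(\gamma/\varpi)$. For an interval of length $l$, the sum of $k^{-1/2}$ over the corresponding $k$ is at most $2l+(\gamma n)^{-1/2}$. These values of $k$ have total probability $O(\sqrt\gamma+\omega/(\gamma\sqrt n))$.

Choose $\gamma$ small and then $n$ large, so that the exceptional probability is at most $0.01$. Since $e^{-\varpi^2/8}\ge e^{-\omega^2/4}\ge n^{-1/12}$, the error in (9) is negligible for the remaining $k$. This proves (8) with $c_1=\gamma/2$.

**Step 3. The first signal.** Take $\delta=\log\log T/(100\log T)$ and $\omega^2=\frac13\log n$. Condition (S1) holds because $\mathbb E\lambda^2=3n^2$. For large $T$ we have $\zeta\le T^{-2}$, so (7) gives (S2). Finally $c_1\delta^{1/12}\ge\delta^{1/5}$, so (8) gives (S3a).

**Step 4. The second signal.** Take $\omega=1$ in the one-bit construction. Let $\nu_\pm$ be the conditional laws of $\lambda$ given the bit, and let $P_\pm^t$ be the resulting laws of $N(t)$. By (7), each value of the bit has probability within $\zeta/2$ of $1/2$. Thus $\nu_\pm$ have second moments at most $9n^2$, and (7) and (8) give

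$$\mathrm{TV}(P_+^\delta,P_-^\delta)\le2\zeta,\qquad\mathrm{TV}(P_+^{1/2},P_-^{1/2})\ge c_1/2.$$

The Bhattacharyya coefficient of the second pair is at most $\sqrt{1-c_1^2/4}\le e^{-c_2}$, where $c_2=c_1^2/8$.

Put $M'=\lfloor c_2M/8\rfloor$. Choose $c_3\in(0,1/2)$ whose binary entropy is $c_2/16$ bits. For $M\ge M_0$, there are $M\times M'$ matrices $A_1,A_2$ over the two-element field with the following properties.

- Every nonzero $(\chi,\chi')$ gives a vector $A_1\chi+A_2\chi'$ of weight at least $M/4$.
- Any set of at most $c_3M$ rows of $A_2$ is linearly independent.

Indeed, uniformly random matrices violate these properties with probabilities at most $4^{M'}e^{-M/8}$ and $2^{c_2M/16-M'}$, and both tend to zero.

Identify bits with signs. Draw $\chi,\chi'$ independently and uniformly, and put $a=A_1\chi+A_2\chi'$. Draw the rates $\lambda_i\sim\nu_{a_i}$ independently. Then (S1) holds. By the Bhattacharyya bound and a union bound, maximum likelihood decoding from $N(1/2)$ fails with probability at most $4^{M'}e^{-c_2M/4}$. For $M_0$ large, this gives (S3b).

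For (S2), write $P_\pm^\delta=(1-\tau)P_0+\tau P'_\pm$ with $\tau\le2\zeta$. Each coordinate of $N(\delta)$ can thus be generated by consulting $a_i$ only with probability $\tau$, independently of everything else. If at most $c_3M$ coordinates are consulted, the property of $A_2$ makes their bits uniform and independent of $\chi$. The distance in (S2) is therefore at most

$$2^M(2\zeta)^{c_3M}\le e^{-c_3M/(20\delta)}$$

for small $\delta$. This is at most $T^{-2}$ when $\delta\le c_3M/(40\log T)$. ∎

### A.6 Proof of Lemma 5.6

Put $n=1/\delta$ and $\Delta=20\delta^{4/5}$, which is at most $1/2$ for small $\delta_0$.

**Step 1. Two distributions over instances.** Fix $w\in\{1,2\}$. Each class independently draws a copy $(\lambda,\chi)$ of the slow signal. It arrives with *signal context* $i\in[M]$ at rate $\lambda_i$, and with each of $M'$ further *decision contexts* at rate $n$. Normalizing these rates defines $p$ and $\mathbb F_j$. Let $\bar\lambda\le4Mn$ be the expected total rate of one class, and take $J=\lfloor T/\bar\lambda\rfloor$.

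A *cell* is a pair consisting of a class and a decision context $x\in[M']$. Each cell has independent fair signs $s,e^1,e^2$, and we put $\sigma=e^w\chi_x$. Each arrival in the cell draws a fresh sign $Y$ with mean $\Delta\sigma$. Six actions are used.

- *Probe* $i\in\{1,2\}$ returns a fresh fair sign times a magnitude in $\{1/8,\dots,1\}$. The magnitude encodes the triple $(s,e^i,Y)$.
- *Bet* $(s',\sigma')\in\{\pm1\}^2$ returns $\frac12s's+\frac14\sigma'Y$. This reward reveals $Y$.

Any further action, and any action in a signal context, returns a fair sign. Nothing is consumed.

We work with Poisson arrivals at the stated rates on the time interval $[0,1]$. Given the instance, the successive arrivals satisfy Assumption 1. By (S1), their number has variance at most $T+9JM^2n^2$, and its mean is within $\bar\lambda$ of $T$. Extend every policy by skipping once it has stopped. Passing between $[0,1]$ and the first $T$ arrivals then changes expected rewards by $O(\sqrt T\log^3T)$.

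**Step 2. An anonymous comparison policy.** Fix a cell, with arrival times $t_1<t_2<\cdots$. Let $\mathcal F_k$ contain the learner's random seed, all arrivals up to and including time $t_k$, and the outcomes of *all* actions at arrivals before $t_k$. Put

$$m_k=|\mathbb E[\sigma\mid\mathcal F_k]|.$$

The comparison policy plays probe $w$ at the first arrival of each cell. At arrival $k\ge2$ it bets on $s$ and on the sign of $\mathbb E[\sigma\mid\mathcal F_k]$.

It can compute this expectation from the history of the class. The only parts of $\mathcal F_k$ that it lacks are the seed, other classes, the keys $e^{3-w}$ and fair noise, and all of these are independent of the variables that matter. For a given instance it can simulate the time stamps, since interarrival times are independent of the sequence of arrivals. It is therefore an anonymous policy.

At the first arrival of a cell, every action has conditional mean zero. At arrival $k\ge2$, the comparison policy has conditional mean $\frac12+\frac\Delta4m_k$.

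**Step 3. The loss in one cell.** All sums below run over $k\ge2$ with $t_k\le1$. Let $\widehat\sigma_k$ be the learner's bet on $\sigma$, with $\widehat\sigma_k=0$ if it does not bet. Let $E_k$ be the event that it has not played probe $w$ in this cell before arrival $k$. Its conditional loss at arrival $k$, relative to the comparison policy, is at least

$$\tfrac12\mathbb I(\widehat\sigma_k=0)+\tfrac\Delta4\,\mathbb I(E_k)\big\{m_k-\widehat\sigma_k\mathbb E[\sigma\mid\mathcal F_k]\big\}.$$

The variable $\mathbb I(E_k)\widehat\sigma_k$ is determined without this cell's key $e^w$. Once that key is withheld, $\sigma$ is a fair sign that affects the available data only through this cell's signs $Y_1,\dots,Y_{k-1}$. Writing $m'_k=|\mathbb E[\sigma\mid Y_1,\dots,Y_{k-1}]|$, we obtain

$$\mathbb E\sum_k\mathbb I(E_k)\widehat\sigma_k\sigma\le\mathbb E\sum_km'_k\le C\Delta n^{3/2}\le C\delta^{-7/10}. \tag{10}$$

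Here we used that $m'_k$ is independent of the arrival times, and that $\mathbb Em'_k\le C\Delta\sqrt k$ by Pinsker's inequality.

Let $W=\sum_km_k$. Let $A_w$ be the event that $t_1\le\delta$ and the learner's first action in the cell is not probe $w$. On $A_w$, either some later action is not a bet, or every $E_k$ holds. The expected loss in the cell is therefore at least

$$\mathbb E\big[\mathbb I(A_w)\min\{\tfrac12,\tfrac\Delta4W\}\big]-C\delta^{1/10}. \tag{11}$$

**Step 4. The key is valuable.** Consider the arrivals $k\ge2$ of the cell with $t_k\in[1/2,1]$. With probability $1-O(\delta)$ there are at least $n/3$ of them.

Under (S3a), call such an arrival *weak* if $|\mu(t_k)|<\delta^{1/5}$, where $\mu(t)=\mathbb E[\chi\mid N(t)]$. Under (S3b), call it weak if $m_k<1/2$. Given the arrival times of the cell, each arrival is weak with probability at most $0.01$. Under (S3b), this follows from $m_k=|\mathbb E[\chi_x\mid\mathcal F_k]|$, whose conditional mean is at least $1-1/200$.

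By Markov's inequality, more than $n/12$ arrivals are weak with probability at most $0.06$. So, except with probability $0.06+O(\delta)$, at least $n/4$ arrivals are not weak.

Under (S3b) this gives $W\ge n/8$. Under (S3a), the signal counts and the signs $Y$ are independent given $(\chi,e^w)$. Bayes' rule gives

$$\mathbb E[\chi\mid\mathcal F_k]=\frac{\mu(t_k)+\mu'_k}{1+\mu(t_k)\mu'_k},\qquad\mu'_k=e^w\,\mathbb E[\sigma\mid Y_1,\dots,Y_{k-1}].$$

Thus $m_k\ge(|\mu(t_k)|-m'_k)/2$. By (10), $\sum_km'_k\le\delta^{-4/5}/20$ except with probability $O(\delta^{1/10})$.

In both cases, for $\delta_0$ small, $W\ge\delta^{-4/5}/10$ with probability at least $0.9$. On that event $\Delta W/4\ge1/2$.

**Step 5. The learner often chooses the wrong first action.** Consider the process up to time $\delta$. Replace $\chi$ in every class by an independent uniform vector. Given $N(\delta)$, the signal arrival times are uniform, so by (S2) this changes the law of the process by at most $JT^{-2}\le1/T$.

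After the replacement, the signs $\sigma$ are independent of both keys, and the law no longer depends on $w$. Moreover $\mathbb I(A_1)+\mathbb I(A_2)\ge\mathbb I(t_1\le\delta)$. Writing $\mathbb P^w$ for the original law, we get

$$\tfrac12\{\mathbb P^1(A_1)+\mathbb P^2(A_2)\}\ge\tfrac12(1-e^{-1})-\tfrac1T\ge0.31.$$

By (11) and Step 4, the loss in each cell, averaged over $w$, is at least

$$\tfrac12(0.31-0.1)-C\delta^{1/10}\ge0.1.$$

There are $JM'\ge\delta TM'/(8M)$ cells, and signal contexts have mean reward zero. The regret, averaged over $w$ and the random instance, is therefore at least

$$\frac{\delta TM'}{80M}-O(\sqrt T\log^3T)\ge\frac{\delta TM'}{100M}$$

for large $T$, since $\delta M'/M\ge\log^{-3}T$. Some instance has at least this regret. ∎

## Appendix B. Technical Lemmas

**Lemma B.1** (Szegő, 1975, equations 5.1.1, 5.1.16 and 7.21.3). *The Laguerre polynomials are orthonormal for $e^{-\xi}d\xi$ on $[0,\infty)$, with $L_0=1$. For $u,\xi\ge0$,*

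$$|L_n(\xi)|\le e^{\xi/2},\qquad\sum_{n\ge0}\mathrm{poi}(n;u)L_n(\xi)=\mathsf J_0(2\sqrt{u\xi}),$$

*where $\mathsf J_0$ is the Bessel function of order zero. Consequently,*

$$\int_0^\infty e^{-\xi}L_n(\xi)\,\mathsf J_0(2\sqrt{u\xi})\,d\xi=\mathrm{poi}(n;u).$$

**Lemma B.2** (Cover & Thomas, 2006, Theorem 11.1.4). *Let $\Phi$ be a histogram of $n$ items on a finite set $\mathcal H$. Then $n$ independent draws from $\Phi/n$ have histogram $\Phi$ with probability at least $(n+1)^{-|\mathcal H|}$.*

The last lemma is a direct product statement, similar to those known for decision trees (Nisan et al., 1999).

**Lemma B.3.** *A deterministic controller reads $n$ independent logs of bounded length. In each slot it chooses one map per log, using all earlier readings. Let $g_j$ be a function of the readings from log $j$. Then*

$$\mathbb E\exp\Big(\sum_jg_j\Big)\le\prod_j\max_\varrho\mathbb E^\varrho e^{g_j},$$

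*where each maximum is over rules that see only log $j$.*

*Proof.* For a history $o$ of maps and readings in log $j$, let $W_j(o)$ be the largest conditional expectation of $e^{g_j}$ over all ways of continuing from $o$.

The controller's maps are determined by the joint history. The event that a given joint history occurs is therefore an intersection of one event for each log. Conditionally on it, the logs remain independent, and each is conditioned only on its own history.

Whichever map is chosen next, the conditional mean of the next value of $W_j$ is at most its current value. By conditional independence and positivity, $\prod_jW_j$ is a supermartingale. It starts at the right-hand side of the claim and ends at $\exp(\sum_jg_j)$. ∎
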